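\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\bC}{{\mathbf C}}
\newcommand{\bE}{{\mathbf E}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bT}{{\mathbf T}}
\newcommand{\bW}{{\mathbf W}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\bK}{{\mathbb K}}
\newcommand{\bL}{{\mathbb L}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\vxi}{{\underline{\xi}}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Network Alignment at Half the Min-Cut:\\
Decidable for Three Fully Interfering Unicasts, Undecidable for Four}
\author{Claude}
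\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when every unicast session in a directed acyclic network can achieve half its min-cut, if the intermediate nodes perform random linear network coding and only the terminals are designed. The coding coefficients are redrawn in every time slot and are known to the terminals, and the field grows with its characteristic fixed. The networks are fully interfering: every source has the same min-cut $c$ to every destination. For three sessions and arbitrary $c$, we give a necessary and sufficient rank condition and an algorithm that tests it. For four sessions, with $c$ unrestricted, we prove that no algorithm exists: the question encodes every linear index coding problem at symmetric rate $1/n$, and through it the word problem for a group. Both results allow nonlinear codes of arbitrary length.
\end{abstract}

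\begin{IEEEkeywords}
interference alignment, random linear network coding, multiple unicasts, index coding, undecidability.
\end{IEEEkeywords}

\section{Introduction}
Random linear network coding lets the interior of a network operate without knowing the traffic it carries. For a single multicast over a large field, this costs nothing \cite{Ho}. For several unicasts, it turns the network into an interference channel, and the terminals must separate the sessions. Das, Vishwanath, Jafar and Markopoulou \cite{Das} showed that interference alignment \cite{CJ} can do so. Three sessions with unit min-cut each achieve rate $1/2$, provided that none of three ratios of transfer functions is a rational function of a fourth. These conditions were later shown to be necessary for precoding, reduced to a finite list, and interpreted in the graph \cite{Meng12,Meng15,Han}. The larger aim of \cite{Das} was a systematic design giving half the min-cut for any number of sessions and any min-cut. To our knowledge, exact feasibility conditions have been published only for three sessions with unit min-cut.

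In this paper, we determine the number of sessions for which feasibility can be tested when the min-cut is arbitrary. We work in a fixed characteristic $p$ and with \emph{fully interfering} networks, in which all transfer matrices are invertible $c\times c$ matrices. This is the matrix version of the main case of \cite{Das}. Our main result is that, \emph{for four sessions, it is undecidable whether half the min-cut is achievable} (Theorem \ref{thm:main}). The feasible networks are not even recursively enumerable, so every algorithmically verifiable sufficient condition misses a network in which linear alignment succeeds. The number four is best possible, since for three sessions we obtain an exact and decidable condition for every $c$ (Theorem \ref{thm:three}). If the alignment matrix $\bT$ has no eigenvalue algebraic over $\bF_p$, this condition says that each normalized direct matrix is at rank distance at least $c/2$ from every rational function of $\bT$.

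Undecidability is known for network coding \cite{Li}, for almost multilinear and almost entropic matroids \cite{KY,Yashfe}, and, in recent preprints, for index coding thresholds and Gaussian networks \cite{Bag,Gauss}. Alignment without symbol extension is NP-hard for prescribed channels \cite{RSL}. In these problems, the instance or the designer chooses the operations that carry the computation. Here the instance is only a graph, its coefficients are independent and random, and each of the four terminal pairs may code jointly over all its links. Our construction forces the terminals to treat their links separately, up to negligible dimension. It then lets random side links play the role of side information.

We use several earlier ideas. The subspace view of index coding is from \cite{MCJ}, and the passage from groups to subspaces in Lemma \ref{lem:group} adapts the argument of K\"uhne and Yashfe \cite{KY}. The role of the single cycle of cross links for three users appears in \cite{CJ,BCT,WGJ}. Sun \cite{Sun} relates the finite, tame and wild types of subspace configurations to a different capacity problem. Additive combinatorics was applied to interference channels in \cite{WSV,Gul}.

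Note that our results concern what the terminals can achieve across a randomly coded interior. They do not bound the rates available when the intermediate nodes can also be designed.

Section \ref{sec:model} gives the system model, and Section \ref{sec:align} relates codes to nearly invariant subspaces. Sections \ref{sec:three} and \ref{sec:four} treat three and four sessions, and are independent of each other. Section \ref{sec:disc} discusses the scope of the results, and Section \ref{sec:conc} concludes.

\section{System Model}\label{sec:model}
We fix a prime $p$ and let $q=p^\nu$. The network is a directed acyclic graph with sources $S_1,\ldots,S_K$ and destinations $D_1,\ldots,D_K$, where $K\ge3$. Each link carries one symbol of $\bF_q$ per time slot. Source $S_j$ has a uniform message for $D_j$, and the messages are independent.

Source $S_j$ places a vector $\bx_j(t)$ on its $c$ outgoing links, and $D_i$ reads a vector $\by_i(t)$ from its $c$ incoming links. Each link that leaves an intermediate node carries a linear combination of the symbols entering that node. Collecting the coefficients in a vector $\vxi$, we have
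\begin{equation}\label{eqn:io}
\by_i(t)=\sum_{j=1}^K\bM_{ij}(\vxi^{(t)})\,\bx_j(t),
\end{equation}
where $\bM_{ij}$ is a $c\times c$ matrix over $\bF_p[\vxi]$. The values $\vxi^{(t)}$ are independent, uniform over $\bF_q$, and known to all terminals. By the Schwartz--Zippel lemma, a nonzero polynomial of bounded degree vanishes at $\vxi^{(t)}$ with probability $O(1/q)$.

The network is \emph{fully interfering} if the min-cut from $S_j$ to $D_i$ is $c$ for all $i,j$. Equivalently \cite{KM}, every $\bM_{ij}$ is invertible over the field $\bK\triangleq\bF_p(\vxi)$. We assume this throughout.

We say that \emph{half the min-cut is achievable} if, for every $\epsilon>0$ and infinitely many $\nu$, all sessions can simultaneously communicate at $c/2-\epsilon$ symbols per slot with vanishing average error probability. The encoders and decoders are arbitrary functions, and may depend on all coefficients in the block. Our positive results hold for all large $\nu$ and use $\bF_q$-linear precoding with an outer erasure code.

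It is convenient to normalize (\ref{eqn:io}). The bipartite graph joining $S_j$ to $D_i$ for $i\ne j$ is connected. Choose a spanning tree, and change bases over $\bK$ at the terminals so that the transfer matrices on the tree become $\bI$. We write $\bT_{ij}$, $i\neq j$, for the resulting cross matrices and $\bP_i$ for the resulting direct matrices.

\section{Codes and Nearly Invariant Subspaces}\label{sec:align}
Consider a sequence of blocks $(\vxi^{(1)},\ldots,\vxi^{(N)})$, along which $q$ and $N$ vary. Call it \emph{generic} if every nonzero polynomial in $\bF_p[\vxi]$ vanishes in only $o(N)$ slots. Regard $\Omega=\bF_q^N$ as a vector space over $\bF_p$. An element of $\bK$ acts on $\Omega$ slot by slot, as zero where its denominator vanishes, so a $c\times c$ matrix over $\bK$ acts on $\Omega^c$. Any fixed identity or rank statement over $\bK$ holds in all but $o(N)$ slots.

For a sequence of $\bF_p$-subspaces $V$ of a fixed power of $\Omega$, put $|V|=\dim V/\dim\Omega$. Write $V\lesssim V'$ if $|V+V'|-|V'|\to0$, and $V\approx V'$ if this holds in both directions. These relations are transitive, and are preserved by sums, intersections and linear maps. We pass to subsequences whenever limits are needed.

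For independent copies of random variables $X,Y$ in a finite abelian group, the entropic Ruzsa distance is
\[
d[X;Y]=H(X-Y)-\tfrac12H(X)-\tfrac12H(Y).
\]
It is symmetric, obeys the triangle inequality, and satisfies $|H(X)-H(Y)|\le2d[X;Y]$. Let $U_V$ be uniform on $V$. We use the following theorem of Gowers, Green, Manners and Tao.

\begin{lem}[\cite{GGMT}]\label{lem:pfr}
There is a constant $C_p$ such that, for any random variables $X,Y$ in a finite vector space over $\bF_p$, some subspace $V$ satisfies $d[X;U_V]\le C_p\,d[X;Y]$.
\end{lem}

\begin{lem}\label{lem:nec}
If half the min-cut is achievable, there are a generic sequence of blocks and subspaces $V\subseteq\Omega^c$ such that, for all $i\ne j$,
\begin{equation}\label{eqn:nec}
|V|\to c/2,\qquad \bT_{ij}V\lesssim V,\qquad |V+\bP_iV|\to c.
\end{equation}
\end{lem}
\begin{IEEEproof}
Take codes with $q\to\infty$, rates tending to $c/2$, and error probabilities tending to zero. Taking $N$ large for each $q$, we can fix a block of coefficients for which the conditional error probability is $o(1)$ and the empirical distribution is within $1/q$ of uniform in total variation. These blocks form a generic sequence. Delete the $o(N)$ slots in which a transfer matrix or a normalizing matrix is undefined or singular. This changes each entropy by $o(N\log q)$.

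Let $X_j\in\Omega^c$ be the normalized codewords, which are independent. Put $J_i=\sum_{j\ne i}\bT_{ij}X_j$, $Y_i=\bP_iX_i+J_i$, and $h=H/(N\log q)$. Fano's inequality gives
\[
h(X_i)\ge h(Y_i)-h(J_i)\ge c/2-o(1).
\]
Also $h(Y_i)\le c$, and $h(J_i)\ge h(X_j)$ for $j\ne i$. Hence $h(X_i)\to c/2$, $h(J_i)\to c/2$ and $h(Y_i)\to c$. For distinct $i,j,l$, we have $h(\bT_{ij}X_j+\bT_{il}X_l)\le h(J_i)$, so
\[
d[\bT_{ij}X_j;-\bT_{il}X_l]=o(N\log q).
\]
Lemma \ref{lem:pfr} gives subspaces $V_j$ with $d[X_j;U_{V_j}]=o(N\log q)$, and therefore $|V_j|\to c/2$. The triangle inequality gives $\bT_{ij}V_j\approx\bT_{il}V_l$. Following the spanning tree, we find that all $V_j$ and all $\bT_{ij}V_j$ are $\approx V\triangleq V_1$.

Finally, $H(X_j\bmod V)=H(X_j-U_V)-H(U_V)$ is at most $2d[X_j;U_V]=o(N\log q)$. The cosets $X_j\bmod V$ determine $Y_i$ modulo $\bP_iV+\sum_{j\ne i}\bT_{ij}V$. Thus $h(Y_i)\le|V+\bP_iV|+o(1)$.
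\end{IEEEproof}

The next lemma lets us design a scheme as if the coefficients could be repeated across slots, or even replaced by commuting matrices. Its proof is a form of the monomial precoding of \cite{CJ}.

\begin{lem}\label{lem:suf}
Let $\bL$ be a field of characteristic $p$, and let $\rho:\bK\to\bL^{N\times N}$ be a unital ring homomorphism, applied entrywise to matrices. For an $\bL$-subspace $V\subseteq(\bL^N)^c$, put $V^+=V+\sum_{i\ne j}\rho(\bT_{ij})V$ and
\[
d_i=\dim\big(V^++\rho(\bP_i)V\big)-\dim V^+.
\]
Then any rates below $(d_1/N,\ldots,d_K/N)$ are achievable by linear precoding for all large $\nu$.
\end{lem}
\begin{IEEEproof}
Choose a $d_i$-dimensional subspace of $V$ on which $\rho(\bP_i)$ is injective modulo $V^+$. Undoing the normalization gives $d_j$-dimensional spaces $V_j$ such that, for inputs $\bx_j\in V_j$, the vector $\by_i=\sum_j\rho(\bM_{ij})\bx_j$ determines $\bx_i$.

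Fix bases of the $V_j$. Let $\Sigma\subset\bL$ consist of $1$ and all entries of these bases and of the $\rho(\bM_{ij})$. Let $B_\ell$ be the $\bF_p$-span of the products of $\ell$ elements of $\Sigma$. Since $\dim B_\ell$ is polynomially bounded, we can choose $\ell$ with $\dim B_{\ell+2}/\dim B_\ell$ arbitrarily close to $1$. Restrict $\bx_j$ to combinations of the basis vectors with coefficients in $B_\ell$. These form an $\bF_p$-space of dimension $d_j\dim B_\ell$. Each of the $c$ components of every input and output then lies in $B=(B_{\ell+2})^N$.

Through $\rho$, the space $\bL^N$ is a vector space over $\bK$. Choose a basis of the $\bK$-span of $B$ and clear denominators. This identifies $B$ with a subspace of $\bF_p[\vxi]^s$ for some $s$, and the input-output relation becomes the polynomial identity $\by_i=\sum_j\bM_{ij}\bx_j$. Extend scalars to $\bF_q$, which preserves decodability.

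Use $\dim B$ slots. In slot $t$, each source applies the map $v\mapsto\lambda_t\cdot v(\vxi^{(t)})$ to its $c$ input components and sends the results. Here the $\lambda_t\in\bF_q^s$ are independent, uniform and public. By (\ref{eqn:io}), $D_i$ receives the same map applied to the components of $\by_i$. A fixed nonzero $v\in\bF_q\otimes B$ is mapped to zero with probability $O(1/q)$. So, with probability $1-O(1/q)$, every slot lowers the dimension of the common kernel by one, and each $D_i$ recovers $\by_i$ and $\bx_i$. Fix the $\lambda_t$ by averaging. Failures are known to the terminals and are handled by an erasure code. The rate of session $i$ is $d_i\dim B_\ell/(N\dim B_{\ell+2})-O(1/q)$.
\end{IEEEproof}

\section{Three Unicast Sessions with Min-Cut $c$}\label{sec:three}
For $K=3$, normalize all cross matrices except $\bT\triangleq\bT_{32}$ to be $\bI$. Keeping the basis at $S_1$, we obtain
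\[
\bT=\bM_{31}^{-1}\bM_{32}\bM_{12}^{-1}\bM_{13}\bM_{23}^{-1}\bM_{21}.
\]
Let $\mu(x)$ be the largest monic divisor of the characteristic polynomial of $\bT$ that lies in $\bF_p[x]$. Its roots are the eigenvalues that are algebraic over $\bF_p$. We define a finite set of \emph{types} $\alpha$. Each has a ring $U_\alpha$ that acts, with $x$ acting as $\bT$, on a subspace $\cM_\alpha\subseteq\bK^c$.
\begin{itemize}
\item Type $0$ has $U_0=\bF_p(x)$ and $\cM_0=\mu(\bT)\bK^c$. Note that $\bK^c=\cM_0\oplus\ker\mu(\bT)$, and that $f(\bT)$ is invertible on $\cM_0$ for every nonzero $f\in\bF_p[x]$.
\item Each divisor $\alpha$ of $\mu$ that is a positive power of a monic irreducible polynomial is a type, with $U_\alpha=\bF_p[x]/(\alpha)$ and $\cM_\alpha=\ker\alpha(\bT)$.
\end{itemize}
For a family $R=(R_\alpha)$ of $U_\alpha$-submodules $R_\alpha\subseteq U_\alpha^2$, define
\[
E_i(R)=\sum_\alpha\ \sum_{(f,g)\in R_\alpha}\big(f(\bT)+\bP_i\,g(\bT)\big)\cM_\alpha .
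\]
Let $\delta(R_0)\in\{0,1,2\}$ be the dimension of $R_0$ over $U_0$, and let $\delta(R_\alpha)=\dim_{\bF_p}R_\alpha/\deg\alpha$ for $\alpha\ne0$. We consider the following condition:
\begin{description}
\item[(B)] There are weights $w_\alpha\ge0$ with sum $c/2$ such that, for $i=1,2,3$ and every family $R$,
\end{description}
\begin{equation}\label{eqn:B}
\sum_\alpha w_\alpha\,\delta(R_\alpha)\le\dim_\bK E_i(R).
\end{equation}
If $\mu=1$, there is only one type, and (B) reads
\[
\rank\big(\bP_i-f(\bT)\big)\ge c/2\quad\text{for all } i\text{ and all }f\in\bF_p(x).
\]
If $c=1$, then (B) says that no $\bP_i$ lies in $\bF_p(\bT)$, which is the content of Assumptions (A2)--(A4) of \cite{Das}.

We need the characterization of noncommutative rank.

\begin{lem}[\cite{FR,IQS}]\label{lem:nc}
Let $\mathcal B$ be a linear space of maps between two finite-dimensional spaces over an infinite field $\bL$. Suppose that $\dim\sum_{\psi\in\mathcal B}\psi(Z)\ge\dim Z$ for every subspace $Z$ of the domain. Then, for some $d$, the space $\mathcal B\otimes\bL^{d\times d}$ contains an injective map.
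\end{lem}

The usual statement is for square matrices. The version above follows by appending columns of free entries.

\begin{thm}\label{thm:three}
In a fully interfering three-session network, half the min-cut is achievable if and only if (B) holds. In that case it is achievable by linear precoding. There is an algorithm that decides (B) from the graph.
\end{thm}
\begin{IEEEproof}
\emph{1) Necessity.} Take $V$ from Lemma \ref{lem:nec}. Put $V'=\mu(\bT)V$, and let $V''$ be the $\bF_p[x]$-module generated by $V\cap\ker\mu(\bT)$. Only powers of $\bT$ below $\deg\mu$ are needed to generate $V''$, so $V',V''\lesssim V$. Moreover, $|V'\cap V''|\to0$ and $|V'|+|V''|\ge|V|$. Hence $|V'|+|V''|\to c/2$.

Decompose $V''$ into cyclic modules, with $n_\alpha$ summands isomorphic to $U_\alpha$. Put $w_0=\lim|V'|$ and $w_\alpha=\lim n_\alpha\deg\alpha/\dim\Omega$. Given $R$, let $Z$ be the $\bF_p$-span of the pairs $(f(\bT)v,g(\bT)v)$ of two kinds:
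\begin{itemize}
\item $v$ is the chosen generator of a summand of type $\alpha\ne0$, and $(f,g)\in R_\alpha$;
\item $v\in V'$, and $(f,g)$ belongs to a fixed basis of $R_0$ with polynomial entries.
\end{itemize}
Then $|Z|\to\sum_\alpha w_\alpha\delta(R_\alpha)$ and $Z\lesssim V\times V$. By (\ref{eqn:nec}), the kernel of $(v,v')\mapsto v+\bP_iv'$ on $V\times V$ has normalized dimension $o(1)$. In all but $o(N)$ slots, the image of $Z$ under this map lies in the specialization of $E_i(R)$. This proves (\ref{eqn:B}).

\emph{2) Sufficiency.} There are finitely many distinct inequalities (\ref{eqn:B}), all rational, so we may take $w$ rational. Choose a large integer $\ell$ such that $\ell w_0$ and all $n_\alpha=\ell w_\alpha/\deg\alpha$ are integers. Let
\[
U=\{f\in\bF_p[x]:\deg f<\ell w_0\}\oplus\bigoplus_{\alpha\ne0}U_\alpha^{n_\alpha},
\]
where the first summand has type $0$. Then $\dim U=\ell c/2$. Choosing a vector $v\in\cM_\alpha$ for each summand of type $\alpha$, and sending $f$ in that summand to $f(\bT)v$, defines a map $\phi:U\to\bK^c$. These maps form a $\bK$-space $\Phi$.

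Fix $i$, and put $\psi_\phi(u,u')=\phi(u)+\bP_i\phi(u')$. For a subspace $Z\subseteq U^2$, let $e(Z)$ be the dimension of the $\bK$-span of all $\psi_\phi(Z)$, $\phi\in\Phi$. This span is $E_i(R)$, where $R_\alpha$ is generated by the projections of $Z$ to the summands of type $\alpha$. A line in $U_0^2$ projects injectively to one of its coordinates, so the projection of $Z$ to the first summand has dimension at most $\ell w_0\delta(R_0)$. The other projections lie in the $R_\alpha$. Hence (\ref{eqn:B}) gives
\begin{equation}\label{eqn:expand}
\dim Z\le\ell\,e(Z).
\end{equation}

Take $N$ independent copies $\vxi_1,\ldots,\vxi_N$ of the variables, and let $\bL$ be the algebraic closure of $\bF_p(\vxi_1,\ldots,\vxi_N)$. Define $e(Z)$ for subspaces $Z\subseteq\bL\otimes U^2$ by taking spans over $\bL(\vxi)$. Then (\ref{eqn:expand}) still holds. Indeed, $\ell e(Z)-\dim Z$ is submodular, so it has a unique largest minimizer. That minimizer is stable under the Frobenius automorphism of $\bL$, and therefore has a basis over $\bF_p$.

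Let $e_t(Z)$ be the dimension of the corresponding span over $\bL$ when $\vxi$ is replaced by $\vxi_t$. The subspace $Z$ is defined over a field of transcendence degree at most $(\ell c)^2$. For all but $(\ell c)^2$ values of $t$, the entries of $\vxi_t$ are algebraically independent over that field, and then $e_t(Z)=e(Z)$. With $N'=N-(\ell c)^2>0$, we obtain
\begin{equation}\label{eqn:expand2}
N'\dim Z\le\ell\sum_{t=1}^Ne_t(Z).
\end{equation}

Consider block maps from $(\bL\otimes U^2)^{N'}$ to $(\bL^c)^{N\ell}$, in which each $\vxi_t$ labels $\ell$ block rows. Each block is chosen independently from the $\bL$-span of the maps $\psi_\phi$ at the label of its row. Given a subspace of the domain, apply (\ref{eqn:expand2}) to the sum $Z$ of its $N'$ projections. This verifies the hypothesis of Lemma \ref{lem:nc}.

Take a common multiple $d$ of the three resulting values for $i=1,2,3$. Injectivity for each $i$ is a nonempty Zariski-open condition on the same space of choices of the maps $\phi$. So there is a block map $(\bL\otimes U)^{N'd}\to(\bL^c)^{N\ell d}$ whose image $V$ satisfies
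\[
\dim\big(V+\rho(\bP_i)V\big)=2\dim V=N'd\ell c,\quad i=1,2,3.
\]
Here $\rho(f)$ is diagonal, with each $f(\vxi_t)$ repeated $\ell d$ times. Multiplication by $x$ adds at most one dimension to $U$, so $\dim V^+\le\dim V+N'd$. Lemma \ref{lem:suf} gives every rate below $(N'/N)(c/2-1/\ell)$. Let $N\to\infty$ and then $\ell\to\infty$.

\emph{3) Decidability.} The polynomial $\mu$ is found by factorization. There are finitely many choices of $i$ and of $(R_\alpha)_{\alpha\ne0}$, because these modules are finite. Fix one. Let $\pi$ be the quotient map by the space $E_i(R)$ obtained with $R_0=0$, and put $r=\dim\pi(\cM_0+\bP_i\cM_0)$.

We can write down (\ref{eqn:B}) for $R_0=0$, for $R_0=U_0^2$, and for the line through $(1,0)$. Every other $R_0$ is a line through some $(-f,1)$ with $f\in\bF_p(x)$. Its inequality follows by averaging the first two, unless $\bS=f(\bT)|_{\cM_0}$ satisfies
\begin{equation}\label{eqn:low}
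\dim\pi\big((\bP_i-\bS)\cM_0\big)<r/2.
\end{equation}
It remains to find all such $f$.

Extend scalars to the algebraic closure $\overline\bK$. By elimination, either find $g\in\overline\bK[x]$ of degree less than $c$ such that $\bS=g(\bT)|_{\cM_0}$ satisfies (\ref{eqn:low}), or conclude that there is none, in which case there is no $f$. Two solutions of (\ref{eqn:low}) cannot differ by an invertible operator on $\cM_0$. Otherwise the sum of their two image spaces would contain $\pi\cM_0$, hence also $\pi\bP_i\cM_0$, and would have dimension $r$.

Therefore $f(\tau)=g(\tau)$ for some eigenvalue $\tau$ of $\bT$ on $\cM_0$. Each such $\tau$ is transcendental over $\bF_p$, so it allows at most one $f$. To find this candidate, compute by elimination the ideal of polynomial relations over $\bF_p$ between $\tau$ and $g(\tau)$. A candidate exists exactly when this ideal is generated by a polynomial of degree one in the second variable, and it can be read from the generator. We thus obtain an explicit finite linear program equivalent to (B).
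\end{IEEEproof}

\section{Four Unicast Sessions with Min-Cut $c$}\label{sec:four}
An \emph{index coding instance} has messages $1,\ldots,m$ and sets $I_b\subseteq\{1,\ldots,m\}\setminus\{b\}$. Receiver $b$ wants message $b$ and knows all messages outside $I_b\cup\{b\}$. A linear code of rate $d/N$ consists of $d$-dimensional subspaces $A_a\subseteq\bF_p^N$ such that
\begin{equation}\label{eqn:index}
A_b\cap\sum_{a\in I_b}A_a=0\quad\text{for every }b.
\end{equation}
The \emph{linear capacity} is the supremum of these rates.

\begin{thm}\label{thm:reduction}
Given an index coding instance and an integer $n\ge2$, one can construct a fully interfering four-session network, in time polynomial in $m+n$, for which the following are equivalent:
\begin{itemize}
\item[(i)] half the min-cut is achievable;
\item[(ii)] half the min-cut is achievable by linear precoding;
\item[(iii)] the instance has linear capacity at least $1/n$.
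\end{itemize}
\end{thm}
\begin{IEEEproof}
\emph{1) The network.} Call a message $a$ a dummy if $I_a$ is empty and $a$ belongs to no $I_b$. Adding dummies does not change the capacity, so assume that messages $1,\ldots,n$ are dummies. Put
\[
\Theta=\{(a,k):1\le a\le m,\ k\in\bZ/a\bZ\},
\]
and fix a permutation $\sigma$ of $\Theta$ consisting of a single cycle. The $c=2|\Theta|$ links at each terminal are indexed by \emph{ports} $u_\theta,v_\theta$, $\theta\in\Theta$. We abbreviate $u_{(a,0)}$ and $v_{(a,0)}$ to $u_a$ and $v_a$. For each port $y$, source $S_j$ has a link to a node $s_{j,y}$, and a node $d_{i,y}$ has a link to $D_i$. The remaining links are as follows.
\begin{itemize}
\item \emph{Hubs.} Each port $y$ has two links $e_y$ and $e'_y$. All four nodes $s_{j,y}$ are joined to the tail of $e_y$. The head of $e_y$ is joined to $d_{3,y}$, to $d_{4,y}$, and to the tail of $e'_y$. The head of $e'_y$ is joined to $d_{1,y}$ and $d_{2,y}$.
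\item \emph{One broadcast link.} Every $s_{1,u_a}$ is joined to its tail. Its head is joined to the tail of every $e'_{v_b}$.
\item \emph{Side links.} The node $s_{1,u_a}$ is joined to the tail of $e'_{v_b}$ whenever $a\notin I_b\cup\{b\}$.
\item \emph{Private links.} For each entry $y\to y'$ listed with $(i,j)$ in Table \ref{tab:links}, the node $s_{j,y}$ is joined to $d_{i,y'}$. Its gain is the entry in row $y'$ and column $y$ of the named matrix. All other entries of that matrix are zero.
\end{itemize}

\begin{table}[t]
\caption{Private links. Unrestricted indices take all values.}
\label{tab:links}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|l}
$(i,j)$ & Matrix & Entries\\\hline
$(2,1)$ & $\bW$ & $u_a\to v_a$\\
$(3,2)$ & $\bC$ & $u_{(a,k)}\to u_{(a,k+1)}$;\ \ $v_{(a,k)}\to v_{(a,k+1)}$\\
$(4,3)$ & $\bG$ & $u_a\to u_a$\\
$(1,4)$ & $\bG'$ & $v_a\to v_a$\\\hline
$(1,1)$ & $\bR_1$ & $v_\theta\to u_\theta$;\ \ $u_{(a,k)}\to v_{(a,k)}$ for $k\ne0$\\
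$(2,2)$ & $\bR_2$ & $v_\theta\to u_\theta$;\ \ $u_\theta\to v_{\sigma(\theta)}$\\
$(3,3)$ & $\bR_3$ & $u_a\to u_1$ and $v_1\to v_a$ for $2\le a\le n$;\\
 & & $u_\theta\to v_\theta$ for $u_\theta\notin\{u_2,\ldots,u_n\}$;\\
 & & $v_\theta\to u_\theta$ for $v_\theta\ne v_1$\\
$(4,4)$ & $\bR_4$ & as for $\bR_2$
\end{tabular}
\end{table}

The graph is acyclic. The hubs give $c$ disjoint paths from every source to every destination, so it is fully interfering. Scale the inputs and outputs so that every path through $e_y$ has gain $1$. The transfer matrices become
\begin{align*}
\bT_{21}&=\bI+\bH+\bW,& \bT_{32}&=\bI+\bC,\\
\bT_{43}&=\bI+\bG,& \bT_{14}&=\bI+\bG',\\
\bP_1&=\bI+\bH+\bR_1,& \bP_i&=\bI+\bR_i\quad(i=2,3,4).
\end{align*}
The other eight cross matrices equal $\bI$. They form a cycle through all eight terminals, so this is a normalization in the sense of Section \ref{sec:model}. The nonzero entries of $\bH$ are
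\[
\bH[v_b,u_a]=\begin{cases}\zeta_b\eta_a,& a\in I_b\cup\{b\},\\ \zeta_b\eta_a+\omega_{ba},&\text{otherwise.}\end{cases}
\]
Here $\eta_a$ and $\zeta_b$ are the gains into and out of the broadcast link, and $\omega_{ba}$ is the gain of a side link. The same $\bH$ occurs in $\bP_1$ and $\bT_{21}$, because $D_1$ and $D_2$ share the links $e'_y$.

Each of the gains $\eta_a,\zeta_b,\omega_{ba}$, and each private gain, is a Laurent monomial in $\vxi$. It contains, to the first power, a coefficient that occurs in no other gain. These gains and the remaining coefficients are therefore algebraically independent generators of $\bK$.

Since (ii) implies (i), two implications remain.

\emph{2) (i) implies (iii).} Take $V$ from Lemma \ref{lem:nec}, and let
\[
\mathcal O=\{\bS\in\bK^{c\times c}:\bS V\lesssim V\}.
\]
This is a ring containing $\bH+\bW$, $\bC$, $\bG$ and $\bG'$. If $\bS\in\mathcal O$ is invertible, then $|\bS V|=|V|+o(1)$, so $\bS^{-1}\in\mathcal O$.

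We first show that $\mathcal O$ contains the projection $\bE_y$ onto each port $y$. Let $\bE=\sum_a\bE_{u_a}$. We have $\bG V\lesssim V\cap\bE\Omega^c\subseteq\bE V$ and $|\bG V|=|\bE V|+o(1)$. Thus $\bE V\approx V\cap\bE\Omega^c$, and $\bE\in\mathcal O$. The matrix $\bC$ is a weighted permutation matrix, and its cycle through $u_a$ has length $a$. Therefore
\[
\bE\,\bC^\ell\,\bE\,\bC^{-\ell}=\sum_{a\mid\ell}\bE_{u_a}\in\mathcal O,\qquad 1\le\ell\le m.
\]
Induction on $\ell$ gives $\bE_{u_\ell}\in\mathcal O$, and conjugation by $\bC$ gives every $\bE_{u_\theta}$. The same argument with $\bG'$ gives every $\bE_{v_\theta}$.

It follows that $V\approx\bigoplus_yV_y$, where $V_y\subseteq\Omega$ is the projection of $V$ to port $y$. Since $\bE_{v_b}(\bH+\bW)\bE_{u_a}\in\mathcal O$,
\begin{equation}\label{eqn:contain}
\bH[v_b,u_a]\,V_{u_a}\lesssim V_{v_b}\qquad(a\ne b).
\end{equation}
Projecting the last relation of (\ref{eqn:nec}) to a port $y'$ gives
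\begin{equation}\label{eqn:row}
\Big|V_{y'}+\sum_y(\bP_i-\bI)[y',y]\,V_y\Big|\to1.
\end{equation}

Put $r(y)=\lim|V_y|$. With $i=2$, (\ref{eqn:row}) gives
\[
r(u_\theta)+r(v_\theta)\ge1,\qquad r(u_\theta)+r(v_{\sigma(\theta)})\ge1.
\]
These are all equalities, because $\sum_yr(y)=c/2=|\Theta|$. As $\sigma$ is a single cycle, all $r(u_\theta)$ have a common value $r$, and all $r(v_\theta)$ equal $1-r$. With $i=3$ and $y'=u_1$, (\ref{eqn:row}) gives $nr\ge1$. With $i=1$ and $y'=v_b$, the matrix $\bR_1$ contributes nothing, so (\ref{eqn:contain}) and (\ref{eqn:row}) give $|V_{v_b}+\zeta_b\eta_bV_{u_b}|\to1$.

Put $A_a=\eta_aV_{u_a}$ and $B_b=\zeta_b^{-1}V_{v_b}$. We have shown that
\[
A_a\lesssim B_b\ \ (a\in I_b),\qquad |A_b\cap B_b|\to0,\qquad |A_a|\to r.
\]
Intersect each $A_a$ with the spaces $B_b$ for which $a\in I_b$. Within the result, take a complement of its intersection with $B_a$, and then trim all the spaces to a common dimension. This loses $o(\dim\Omega)$ dimensions and yields a solution of (\ref{eqn:index}) in $\Omega$. Its rate tends to $r\ge1/n$.

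\emph{3) (iii) implies (ii).} By repeating and trimming, we obtain index codes with $d/N\le1/n$ and $d/N$ arbitrarily close to $1/n$. Fix one. Choose a complement $B_b$ of $A_b$ containing $\sum_{a\in I_b}A_a$. For the dummies, take $A_1,\ldots,A_n$ independent, and let $B_a$ contain the other $n-1$ of these spaces. Extend scalars to $\bK$. Let $V\subseteq(\bK^N)^c$ be the direct sum that has $A_a$ at every port $u_{(a,k)}$ and $B_a$ at every port $v_{(a,k)}$. Then $\dim V=cN/2$.

Since $\bK$ is infinite and $2d\le N$, there is a $d$-dimensional subspace $Q\subseteq\bK^N$ meeting every $A_a$ and every $B_b$ trivially. Let
\[
\mathcal N=\{\bS\in\bK^{N\times N}:\bS Q=0,\ \bS\bK^N\subseteq Q\}.
\]
The product of any two elements of $\mathcal N$ is zero. Also, for any $a$ and $b$, every linear map $A_a\to\bK^N/B_b$ is induced by an element of $\mathcal N$. This is because $A_a$ embeds in $\bK^N/Q$ and $Q$ maps onto $\bK^N/B_b$.

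For each of the independent generators $\gamma$ of $\bK$, we will set $\rho(\gamma)=\gamma\bI+\bS_\gamma$ with $\bS_\gamma\in\mathcal N$. These matrices commute. A nonzero polynomial in them is a nonzero scalar plus an element of $\mathcal N$, and is therefore invertible. Hence \emph{every} choice of the $\bS_\gamma$ defines a homomorphism $\rho:\bK\to\bK^{N\times N}$. We choose them as follows.
\begin{itemize}
\item For $\gamma=\omega_{ba}$, make $\rho(\bH[v_b,u_a])$ map $A_a$ into $B_b$.
\item For $\gamma=\bW[v_a,u_a]$, make $\rho((\bH+\bW)[v_a,u_a])$ map $A_a$ into $B_a$.
\item For an entry $u_\theta\to v_{\sigma(\theta)}$ of $\bR_2$ or $\bR_4$, make $\rho(\gamma)$ induce an isomorphism $A_a\to\bK^N/B_b$, where $a$ and $b$ are the first coordinates of $\theta$ and $\sigma(\theta)$.
\item For every other generator, take $\bS_\gamma=0$.
\end{itemize}

Now $V$ is invariant under all $\rho(\bT_{ij})$, so $V^+=V$. The number $d_i$ in Lemma \ref{lem:suf} is the rank of the map $V\to(\bK^N)^c/V$ induced by $\rho(\bP_i-\bI)$. A nonzero scalar induces isomorphisms $A_a\to\bK^N/B_a$ and $B_a\to\bK^N/A_a$, while the entries $\bH[v_b,u_a]$ with $a\ne b$ induce zero. For $i=1,2,4$, the induced map therefore has exactly one nonzero block in each row and column, and that block is an isomorphism. Thus $d_i=cN/2$.

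For $i=3$, the same holds apart from the two maps
\[
\bigoplus_{a=2}^nA_a\to\bK^N/A_1,\qquad B_1\to\bigoplus_{a=2}^n\bK^N/B_a .
\]
Each has rank $(n-1)d$, by our choice for the dummies. Their domains have total dimension $N+(n-2)d$, so $d_3=cN/2-(N-nd)$. Lemma \ref{lem:suf} gives (ii) as $d/N\to1/n$.
\end{IEEEproof}

It remains to show that condition (iii) is undecidable. We use the Dowling configuration of a group as in \cite{KY}, and give the proof because we need an index coding instance over the fixed field $\bF_p$.

We rely on two published facts. There is a finitely presented solvable group $\Gamma_0$ with undecidable word problem \cite{Khar}. Solvable groups and their free products are sofic \cite{ES}. This means that, for every finite subset of the group and every $\epsilon>0$, its elements can be assigned permutations of some $d$ points such that each product relation in the subset fails on at most $\epsilon d$ points, and each nonidentity element fixes at most $\epsilon d$ points.

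\begin{lem}\label{lem:group}
From a word $w_0$ in the generators of $\Gamma_0$, one can compute an index coding instance whose linear capacity is at least $1/3$ if and only if $w_0\ne1$ in $\Gamma_0$.
\end{lem}
\begin{IEEEproof}
Let $\Gamma$ be the free product of $\Gamma_0$ with an infinite cyclic group $\langle t\rangle$, and put $w=w_0tw_0^{-1}t^{-1}$. Then $w=1$ if $w_0=1$, and $w$ has infinite order otherwise. By naming subwords, we can present $\Gamma$ on a finite set of symbols that is closed under inversion and contains $w$ and the identity symbol $1$, with all relations of the form $ghk=1$. Among the relation triples $(g,h,k)$, include all cyclic shifts of $(g,g^{-1},1)$ for every symbol $g$.

The messages are $e_i$ and $g_i$, for each index $i=1,2,3$ (taken modulo $3$) and each symbol $g$, together with one message $z$ and one message for each relation triple. Put
\begin{align*}
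I_{e_i}&=\{e_{i+1},e_{i+2}\}\cup\{g_{i+1}:\text{all }g\},& I_{g_i}&=\{e_{i+1}\},\\
I_{(g,h,k)}&=\{g_3,h_2,k_1\},& I_z&=\{1_1\},
\end{align*}
and add $z$ to $I_{e_3}$ and to $I_{(w^{-1},1,w)}$. Write $E_i=A_{e_i}$.

By the graph of a map $\phi:E_i\to E_{i+1}$ we mean $\{x-\phi x:x\in E_i\}$. If the $E_i$ are independent, the graphs of $\phi_1,\phi_2,\phi_3$ span a space of dimension
\begin{equation}\label{eqn:graphs}
2d+\rank(\bI-\phi_3\phi_2\phi_1).
\end{equation}

Suppose that $w_0\ne1$. Take a sequence of sofic approximations, viewed as $d\times d$ permutation matrices $\phi(g)$ over $\bF_p$, with $\phi(1)=\bI$. Since $w$ has infinite order, $\phi(w)$ has $o(d)$ cycles, and so $\dim\ker(\phi(w)-\bI)=o(d)$. Let the $E_i$ be the three coordinate blocks of $\bF_p^{3d}$. Let $A_{g_i}$ be the graph of $\phi(g):E_i\to E_{i+1}$, and let $A_z=A_{w_1}$. By (\ref{eqn:graphs}), the interference at a relation message has dimension $2d+o(d)$, and we give that message a complementary subspace. Every intersection in (\ref{eqn:index}) now has dimension $o(d)$. Trimming gives codes whose rates tend to $1/3$.

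Conversely, suppose that there are codes with $d/N\to1/3$. We use $\lesssim$ and $\approx$ relative to $\bF_p^N$. The $E_i$ are independent, and the interference at each receiver has dimension at most $N-d=2d+o(d)$. Hence $A_{g_i}\lesssim E_i+E_{i+1}$. Since $A_{g_i}\cap E_{i+1}=0$, the space $A_{g_i}$ is $\approx$ the graph of a map $\phi_i(g):E_i\to E_{i+1}$.

Choose bases, and work in the ring of sequences of $d\times d$ matrices modulo those of rank $o(d)$. One-sided inverses in this ring are two-sided. By (\ref{eqn:graphs}), every relation gives $\phi_3(g)\phi_2(h)\phi_1(k)=1$. Using the relation $(1,1,1)$, change bases so that $\phi_i(1)=1$ for all $i$. The cyclic shifts of $(g,g^{-1},1)$ then give $\phi_i(g)=\phi_j(g^{-1})^{-1}$ whenever $i\ne j$. Thus $\phi_1=\phi_2=\phi_3$, and this map defines a homomorphism from $\Gamma$ to the units of the ring. If $w_0=1$, it follows that $A_{w_1}\approx A_{1_1}$.

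Let $\Lambda$ be the interference space at the message $(w^{-1},1,w)$. It contains $A_{(w^{-1})_3}$, so $\Lambda+E_1+E_2\approx\bF_p^N$. Hence $\Lambda\cap(E_1+E_2)$ has dimension at most $d+o(d)$. Both $A_z$ and $A_{w_1}$ are $\lesssim$ this intersection, so $A_z\approx A_{w_1}$. Since $A_z\cap A_{1_1}=0$, we conclude that $w_0\ne1$.
\end{IEEEproof}

\begin{thm}\label{thm:main}
Fix a prime $p$ and any $K\ge4$. The set of fully interfering $K$-session networks in which half the min-cut is achievable is not recursively enumerable, and in particular is undecidable. The same holds for achievability by linear precoding.
\end{thm}
\begin{IEEEproof}
The words equal to $1$ in $\Gamma_0$ are recursively enumerable. Since the word problem is undecidable, the words different from $1$ are not. For $K=4$, combine Lemma \ref{lem:group} with Theorem \ref{thm:reduction} for $n=3$.

For $K>4$, attach each further source and destination to the hubs in the same way as $S_4$ and $D_4$, and give the new session private direct links in the pattern of $\bR_4$. All new cross matrices equal $\bI$, so the proof of Theorem \ref{thm:reduction} is unchanged.
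\end{IEEEproof}

\section{Discussion}\label{sec:disc}
The difference between three and four sessions comes from the graph of cross links, which has $K^2-3K+1$ independent cycles. With three sessions, the signal space must be nearly invariant under one matrix. Such spaces are described by the finitely many weights in (B). With four sessions there are five cycles. We use three of them to separate the ports, and a fourth to impose an arbitrary list of inclusions between subspaces.

It was proposed in \cite{Das} to treat a session of min-cut $c$ as $c$ sessions of min-cut one. This remains a valid way to obtain sufficient conditions. By Theorem \ref{thm:main}, no algorithmically verifiable condition, obtained in this or any other way, is also necessary for four sessions.

Several cases are outside our results. Theorem \ref{thm:three} does not cover singular or rectangular cross matrices, and we claim no efficiency for its algorithm. Theorem \ref{thm:main} uses unbounded min-cuts, and it concerns the exact threshold $c/2$ rather than approximations to it. Finally, we keep the characteristic fixed, as in \cite{Meng12}, whereas \cite{Das} uses large prime fields. The fixed characteristic enters through the constant in Lemma \ref{lem:pfr} and the finiteness of the rings $U_\alpha$, $\alpha\ne0$.

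\section{Conclusions}\label{sec:conc}
We studied half-min-cut feasibility in fully interfering, randomly coded networks over large fields of fixed characteristic. For three sessions, a decidable rank condition settles the question for every min-cut, and linear precoding suffices whenever any code does. For four or more sessions, the question is undecidable, both for linear precoding and for arbitrary end-to-end codes.

\end{document}
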